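\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\DD}{\widehat{\mathrm{GTE}}_{\mathrm{DD}}}
\newcommand{\TSRN}{\widehat{\mathrm{GTE}}_{\mathrm{TSRN}}}
\newcommand{\BiasDD}{\mathrm{Bias}_{\mathrm{DD}}}
\newcommand{\BiasTSRN}{\mathrm{Bias}_{\mathrm{TSRN}}}

\title{Bias from Flow Balance: A Short Proof of the\\ Double Diagonal Comparison Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marketplace that randomizes both customers and listings must still choose an estimator, and competition for inventory biases the available choices in different ways. Chawla and Syrgkanis compared their Double Diagonal (DD) estimator with the naive two-sided (TSRN) estimator in a homogeneous mean field market. For small treatment effects they proved that (i) the true effect lies above DD and below TSRN, and (ii) a single threshold on the outside option decides which estimator is closer. Their proof relies on symbolic computation with polynomials of degree up to sixteen. We give a short proof of their entire main theorem, including the value and the monotonicity of the threshold, that can be checked by hand. Flow balance lets us factor the treatment size out of both estimators exactly, so the steady state is never differentiated. In terms of the share of listings available under control, the signs follow from one chain of inequalities, and the threshold is the point where an increasing function crosses a constant.
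\end{abstract}

\section{Introduction}

On a booking platform, the treated and control groups of an experiment share one market. Customers draw on the same inventory, and listings compete for the same customers. A contrast between the groups can therefore be far from the effect of launching the treatment to everyone.

\citet{johari2022} studied this problem in a mean field model and proposed randomizing both sides of the market, together with the TSRN estimator. \citet{chawla2026} proposed the DD estimator for the same design and determined which of the two is less biased in a balanced homogeneous market. Their answer is easy to state, but its proof passes through large computer-generated expressions. Can the answer be read directly from the balance equations?

\paragraph{Our Contributions.} We show that it can. We prove all five parts of the main theorem of \citet{chawla2026}, restated below as Theorem~\ref{thm:main}, under the original assumptions. The proof has three steps:
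\begin{enumerate}
\item \textbf{Exact factorization.} The true effect and both estimators equal the treatment size $\eps$ times a simple function of the steady state. Their first-order behavior then follows from the convergence of the steady state alone.
\item \textbf{Signs by inspection.} Let $s$ be the share of listings available under control. Up to a common positive factor, the slopes of DD, of the true effect and of TSRN are
\[
\frac s2\;<\;\frac{s}{2-s}\;<\;s+\theta(1-s),
\]
where $\theta>0$ depends only on the share of treated listings.
\item \textbf{A separated threshold equation.} The two errors have equal size to first order exactly when $h(s)=\theta$, for a function $h$ that increases wherever it is positive. This gives the existence, uniqueness and monotonicity of the threshold together. For an even split of the listings, the equation is $7s^2=4$.
\end{enumerate}

\paragraph{Organization.} After discussing earlier work in Section~\ref{sec:related}, we set up the market in Section~\ref{sec:model} and the experiment in Section~\ref{sec:experiment}. We factor the estimators in Section~\ref{sec:estimators}, compare their biases in Section~\ref{sec:theory}, and close in Section~\ref{sec:conclusion}. Two proofs are deferred to Appendix~\ref{app:proofs}.

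\section{Related Work}\label{sec:related}

\citet{chawla2026} give the only previous proof of Theorem~\ref{thm:main} that we know of. They apply the implicit function theorem to the experimental steady state, invert its Jacobian, and use symbolic computation to write the bias derivatives as rational functions of $\sqrt a$ and $\sqrt{a+4}$, where $a$ is the outside option. Multiplication by an algebraic conjugate leaves two candidates for the threshold. To discard one, they compute asymptotics at $a=0$ and $a=\infty$, prove that every zero is simple, evaluate one case exactly, and argue by connectedness. Monotonicity takes a second implicit differentiation and bounds on the root. Our proof needs none of these steps. We do keep two of their ideas: the true effect and DD are both differences of availabilities, and biases of opposite sign can be compared through their sum. We derive both where they are used.

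\citet{johari2022} introduced the market model and TSRN. They showed that customer randomization becomes unbiased when demand is scarce, and listing randomization when supply is scarce. Designs that randomize several populations were developed independently under the name of multiple randomization designs; see \citet{bajari2023} and \citet{masoero2026}. The latter paper treats finite-sample inference under local interference, whereas our concern is steady-state bias.

Finally, \citet{johari2023} study small price changes using outcomes scaled by cohort size, and express the bias of one-sided experiments through partial derivatives of those outcomes. We also work with small changes and scaled cohorts, but exact identities take the place of the derivatives.

\section{The Mean Field Market Model}\label{sec:model}

We work throughout in the special case of the model of \citet{johari2022} for which Theorem~\ref{thm:main} was stated.

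\begin{assumption}[Homogeneous Balanced Market]\label{ass:model}
There is one type of customer and a unit mass of listings of one type. Customers arrive at rate $1$, and each occupied listing is released at rate $1$. The outside option has weight $a>0$. A listing has propensity $1$ under control and $1+\eps$ under treatment, where $\eps\ge0$. The experiment treats a share $\alpha_C=\frac12$ of the customers and a share $\alpha=\alpha_L\in(0,1)$ of the listings.
\end{assumption}

\subsection{Steady-State Equilibrium}

If a mass $r$ of listings with propensity $p$ is available, an arriving customer books with probability $pr/(a+pr)$. In steady state, releases equal bookings:
\begin{equation}\label{eq:global}
1-r=\frac{pr}{a+pr},\qquad\text{equivalently}\qquad pr^2+ar=a .
\end{equation}
As $r$ runs over $[0,1]$, the quantity $pr^2+ar$ increases from $0$ to $p+a$. So there is exactly one solution in $[0,1]$, and it is interior. We call it $s$ under global control ($p=1$) and $s_\eps$ under global treatment ($p=1+\eps$). In particular,
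\begin{equation}\label{eq:param}
\frac{s}{a+s}=1-s,\qquad a=\frac{s^2}{1-s}.
\end{equation}
The map $s\mapsto s^2/(1-s)$ has positive derivative and takes $(0,1)$ onto $(0,\infty)$. We may therefore use $s$ in place of $a$ as the parameter of the market.

\subsection{Global Treatment Effect}

The \emph{global treatment effect} is the gain in steady-state bookings from treating everyone:
\[
\GTE=(1-s_\eps)-(1-s)=s-s_\eps .
\]

\begin{lemma}[Exact Form of the GTE]\label{lem:gte}
For every $\eps\ge0$,
\[
\GTE=\frac{\eps\,s_\eps^2}{a+s+s_\eps}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:global}, $(1+\eps)s_\eps^2+as_\eps=s^2+as$. Hence $\eps s_\eps^2=(s-s_\eps)(a+s+s_\eps)$.
\end{proof}

\section{Two-Sided Randomized Experiments}\label{sec:experiment}

In the experiment, the propensity is $1+\eps$ when both the customer and the listing are treated, and $1$ otherwise. Let $x,y\in[0,1]$ be the \emph{fractions} of control and of treated listings that are available in steady state. The available masses are then $(1-\alpha)x$ and $\alpha y$. The choice probabilities of control and treated customers have the respective denominators
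\[
D_0=a+(1-\alpha)x+\alpha y,\qquad D_1=D_0+\eps\alpha y .
\]
Write $Q_{dz}$ for the rate at which customers in cohort $d$ book listings in cohort $z$, with $1$ denoting treatment. Each customer cohort arrives at rate $\frac12$, so
\[
Q_{00}=\frac{(1-\alpha)x}{2D_0},\qquad
Q_{10}=\frac{(1-\alpha)x}{2D_1},\qquad
Q_{01}=\frac{\alpha y}{2D_0},\qquad
Q_{11}=\frac{(1+\eps)\alpha y}{2D_1}.
\]
Flow balance in the two listing cohorts says that $(1-\alpha)(1-x)=Q_{00}+Q_{10}$ and $\alpha(1-y)=Q_{01}+Q_{11}$. That is,
\begin{equation}\label{eq:balance}
1-x=\frac x2\left(\frac1{D_0}+\frac1{D_1}\right),\qquad
1-y=\frac y2\left(\frac1{D_0}+\frac{1+\eps}{D_1}\right).
\end{equation}
This system has exactly one solution in $[0,1]^2$ \citep[Theorem~1]{johari2022}. That fact serves only to define the steady state; our arguments apply to any choice of solution in $[0,1]^2$.

\section{Treatment Effect Estimators}\label{sec:estimators}

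With $\alpha_C=\frac12$, the estimators of \citet{chawla2026} and \citet{johari2022} are, respectively,
\[
\DD=\frac{Q_{01}+Q_{11}}{\alpha}-\frac{Q_{00}+Q_{10}}{1-\alpha},\qquad
\TSRN=\frac{Q_{11}}{\alpha/2}-\frac{Q_{00}+Q_{01}+Q_{10}}{1-\alpha/2}.
\]
For small $\eps$, each is a difference of two nearly equal terms. Expanding the terms separately would require the derivatives of $x$ and $y$. The next lemma, which is the key step, performs the subtraction exactly.

\begin{lemma}[Exact Form of the Estimators]\label{lem:exact}
For every $\eps\ge0$,
\begin{align}
\DD&=x-y=\frac{\eps xy}{2D_1},\label{eq:dd}\\
\TSRN&=\frac{\eps y}{(2-\alpha)D_1}\left(1-\frac{\alpha y}{D_0}+(1-\alpha)x\right).\label{eq:tsrn}
\end{align}
\end{lemma}
\begin{proof}
Flow balance gives $\DD=(1-y)-(1-x)=x-y$. Write $x-y=x(1-y)-y(1-x)$ and substitute \eqref{eq:balance} for $1-y$ and $1-x$. Everything cancels except $\eps xy/(2D_1)$, which proves \eqref{eq:dd}.

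By flow balance again, the sum of the four booking rates is
\[
Q=(1-\alpha)(1-x)+\alpha(1-y)=(1-y)-(1-\alpha)(x-y).
\]
Since $Q_{00}+Q_{01}+Q_{10}=Q-Q_{11}$, we have
\begin{align*}
(2-\alpha)\,\TSRN=\frac{4Q_{11}}{\alpha}-2Q
&=\frac{2(1+\eps)y}{D_1}-2(1-y)+2(1-\alpha)(x-y)\\
&=\frac{y}{D_1}\left(1+\eps-\frac{D_1}{D_0}+\eps(1-\alpha)x\right),
\end{align*}
where the last step uses \eqref{eq:balance} for $1-y$ and \eqref{eq:dd} for $x-y$. Substituting $D_1/D_0=1+\eps\alpha y/D_0$ gives \eqref{eq:tsrn}.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{The Small Treatment Regime}

As $\eps\to0$, the availabilities $s_\eps$, $x$ and $y$ all tend to $s$. Inserting this limit into the exact forms gives the three slopes (proof in Appendix~\ref{app:slopes}).

\begin{lemma}[First-Order Behavior]\label{lem:slopes}
Let $\theta=(1-\alpha)/(2-\alpha)>0$. As $\eps\to0^+$,
\[
\frac{\DD}{\eps(1-s)}\to\frac s2,\qquad
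\frac{\GTE}{\eps(1-s)}\to\frac{s}{2-s},\qquad
\frac{\TSRN}{\eps(1-s)}\to s+\theta(1-s).
\]
\end{lemma}

\noindent Set $\BiasDD=\DD-\GTE$ and $\BiasTSRN=\TSRN-\GTE$. A statement holds \emph{for small $\eps$} if it holds on some interval $0<\eps<\eps_0$, where $\eps_0$ may depend on $a$ and $\alpha$.

\begin{theorem}[Main Result; \citealp{chawla2026}]\label{thm:main}
In the market of Assumption~\ref{ass:model}, the following hold for every $a>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] \textbf{Sign for DD:} $\BiasDD<0$ for small $\eps$.
\item[(ii)] \textbf{Sign for TSRN:} $\BiasTSRN>0$ for small $\eps$.
\item[(iii)] \textbf{Threshold:} Exactly one number $a^*(\alpha)>0$, a function of $\alpha$ alone, satisfies
\begin{align*}
a<a^*(\alpha)&\implies|\BiasDD|<|\BiasTSRN|\ \text{ for small }\eps,\\
a>a^*(\alpha)&\implies|\BiasDD|>|\BiasTSRN|\ \text{ for small }\eps.
\end{align*}
\item[(iv)] \textbf{Even Split:} $a^*(\frac12)=\frac43+\frac{8\sqrt7}{21}\approx2.34$. In particular, if $\alpha=\frac12$ and $a\le2$, then DD is the less biased estimator for small $\eps$.
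\item[(v)] \textbf{Monotonicity:} The function $a^*$ has a strictly negative derivative throughout $(0,1)$.
\end{enumerate}
\end{theorem}

\noindent We deduce parts (i) and (ii) in Theorem~\ref{thm:signs}, part (iii) in Theorem~\ref{thm:threshold}, and parts (iv) and (v) in its two corollaries.

\subsection{The Signs of the Two Biases}

\begin{theorem}[Opposite Signs]\label{thm:signs}
For small $\eps$, we have $\DD<\GTE<\TSRN$.
\end{theorem}
\begin{proof}
Since $0<s<1$ and $\theta>0$, the limits in Lemma~\ref{lem:slopes} are strictly ordered:
\[
\frac s2<\frac{s}{2-s}<s<s+\theta(1-s).\qedhere
\]
\end{proof}

\noindent The same limits give $\BiasDD/\GTE\to-s/2$. Thus the relative shortfall of DD tends to half the vacancy rate of the control market, whatever the value of $\alpha$.

\subsection{Comparing the Bias Magnitudes}

Because the biases have opposite signs, their sum tells us which is larger. To first order, this sum is a positive multiple of $\theta-h(s)$, where
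\[
h(s)=\frac{s(3s-2)}{2(1-s)(2-s)},\qquad 0<s<1 .
\]
The design enters only through $\theta$, and the market only through $h(s)$. This separation yields the threshold (proof in Appendix~\ref{app:threshold}).

\begin{theorem}[Critical Availability]\label{thm:threshold}
The equation $h(s^*)=\theta$ has exactly one solution $s^*\in(0,1)$, and $h'(s^*)>0$. Part (iii) of Theorem~\ref{thm:main} holds with
\[
a^*(\alpha)=\frac{(s^*)^2}{1-s^*}.
\]
\end{theorem}

\begin{corollary}[Even Split]\label{cor:half}
$a^*(\frac12)=\frac43+\frac{8\sqrt7}{21}$.
\end{corollary}
\begin{proof}
Here $\theta=\frac13$, so $h(s)=\theta$ reads $3s(3s-2)=2(1-s)(2-s)$, or $7s^2=4$. Hence $s^*=2/\sqrt7$ and $a^*=4/(7-2\sqrt7)=4(7+2\sqrt7)/21$.
\end{proof}

\begin{corollary}[Monotonicity]\label{cor:mono}
The derivative of $a^*$ exists and is negative on $(0,1)$.
\end{corollary}
\begin{proof}
The function $a^*$ is the composition $\alpha\mapsto\theta\mapsto s^*\mapsto a^*$. The first map has derivative $-1/(2-\alpha)^2<0$, the second has derivative $1/h'(s^*)>0$, and the third has derivative $s^*(2-s^*)/(1-s^*)^2>0$.
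\end{proof}

\subsection{Limitations}

Our scope is that of the original theorem: one type on each side, balanced flow, an even split of the customers, and small $\eps$. The theorem makes no claim at $a=a^*(\alpha)$, where the first-order terms tie. We do not address variance, or the heterogeneous markets that \citet{chawla2026} explore numerically.

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the comparison between DD and TSRN due to Chawla and Syrgkanis. Two choices remove the heavy algebra: (i) subtracting the balance equations before taking a limit, which makes derivatives of the steady state unnecessary; and (ii) describing the market by its availability, which avoids radicals and the spurious root that comes from clearing them. What remains is to order three numbers and invert one increasing function.

\appendix
\section{Proofs of Main Results}\label{app:proofs}

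\subsection{Proof of Lemma~\ref{lem:slopes}: First-Order Behavior}\label{app:slopes}

\begin{proof}
Lemma~\ref{lem:gte} gives $0\le s-s_\eps\le\eps/a$, so $s_\eps\to s$. Likewise, \eqref{eq:dd} gives $0\le x-y\le\eps/(2a)$, so every limit point of $(x,y)$ as $\eps\to0^+$ has the form $(r,r)$ with $r\in[0,1]$. Passing to the limit in \eqref{eq:balance} yields $1-r=r/(a+r)$, and hence $r=s$. Since $[0,1]^2$ is compact, $x,y\to s$. By \eqref{eq:param}, both $y/D_0$ and $y/D_1$ then tend to $s/(a+s)=1-s$.

Equation \eqref{eq:param} also gives $a+2s=s(2-s)/(1-s)$. Lemmas~\ref{lem:gte} and~\ref{lem:exact} now show that
\begin{gather*}
\frac{\DD}{\eps}\to(1-s)\,\frac s2,\qquad
\frac{\GTE}{\eps}\to\frac{s^2}{a+2s}=(1-s)\,\frac{s}{2-s},\\
\frac{\TSRN}{\eps}\to(1-s)\,\frac{1-\alpha(1-s)+(1-\alpha)s}{2-\alpha}=(1-s)\,\frac{1-\alpha+s}{2-\alpha}.
\end{gather*}
The last fraction equals $\theta+(1-\theta)s=s+\theta(1-s)$.
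\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}: Critical Availability}\label{app:threshold}

\begin{proof}
On $(0,\frac23]$ we have $h\le0<\theta$. On $(\frac23,1)$, the function $h$ is the product of $s/2$, $3s-2$, $1/(1-s)$ and $1/(2-s)$. Each factor is positive with positive derivative, so $h'>0$ there, and $h$ rises from $0$ to $\infty$. Hence $h(s^*)=\theta$ has exactly one solution, $h'(s^*)>0$, and $\theta-h(s)$ has the sign of $s^*-s$ for all $s\in(0,1)$. Since $a$ increases with $s$, this is also the sign of $a^*-a$, where $a^*=(s^*)^2/(1-s^*)$.

By Theorem~\ref{thm:signs}, $|\BiasTSRN|-|\BiasDD|=\TSRN+\DD-2\,\GTE$ for small $\eps$. Lemma~\ref{lem:slopes} therefore gives
\[
\frac{|\BiasTSRN|-|\BiasDD|}{\eps(1-s)}\;\to\;
\theta(1-s)+\frac{3s}{2}-\frac{2s}{2-s}=(1-s)\bigl(\theta-h(s)\bigr).
\]
The limit is positive for $a<a^*$ and negative for $a>a^*$, which proves both implications in part (iii). No other number satisfies them, since a value of $a$ strictly between two such thresholds would obey both strict inequalities for small $\eps$.
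\end{proof}

\begin{remark}[Closed Form]
Theorem~\ref{thm:main} does not require a formula for general $\alpha$, but the one found by \citet{chawla2026} follows as well. The equation $h(s)=\theta$ is $(4-\alpha)s^2+(2-4\alpha)s-4(1-\alpha)=0$. With $R=\sqrt{8\alpha^2-24\alpha+17}$, its positive root satisfies
\[
1-s^*=\frac{5-3\alpha-R}{4-\alpha}=\frac{2-\alpha}{5-3\alpha+R},
\]
and so
\[
a^*(\alpha)=(1-s^*)+\frac1{1-s^*}-2=\frac{2\,(2\alpha^2-8\alpha+7+R)}{(2-\alpha)(4-\alpha)}.
\]
\end{remark}

\end{document}
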